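\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cmt}[1]{\bigskip\noindent$\bullet$ \textit{Comment #1:}}

\begin{document}

\title{The exact loss of the gradient method for power tails and unconditional seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\in\R^n$ have i.i.d.\ symmetric Pareto coordinates with tail exponent $q>2$, and let $f$ be $1$-Lipschitz for an unconditional seminorm. One can bound the deviations of $f(X)$ by transporting a Gaussian or exponential measure onto the law of $X$ and estimating the gradient pointwise. We construct a seminorm for which the resulting sub-Gaussian scale is too large, for all $f$ at once, by a factor of order $\log n$ in the Gaussian case and $\sqrt{\log n}$ in the exponential case. A lower bound for every unconditional seminorm and every probability level shows that no greater loss is possible. For an arbitrary seminorm, we show that first order Hoeffding components determine the largest variance up to a factor depending only on $q$.
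\end{abstract}

\tableofcontents

\section{Results}

Fix $2<q<\infty$. Let $\mu$ be the measure on $\R$ with density $\frac q2(1+|x|)^{-1-q}$, let $X$ have distribution $\mu^n$, and put $Y_i=1+|X_i|$, so that $\PP\{Y_i>y\}=y^{-q}$ for $y\geq1$. For a compact, convex, origin symmetric set $K\neq\{0\}$ in $\R^n$ define
\[
\|x\|=\max_{a\in K}\langle a,x\rangle,\qquad
\mathcal L(K)=\{f:\ |f(x)-f(y)|\leq\|x-y\|\text{ for all }x,y\in\R^n\}.
\]
A differentiable $f$ belongs to $\mathcal L(K)$ exactly when $\nabla f$ takes values in $K$. We call $K$ \emph{unconditional} if it is invariant under sign changes of the coordinates. The parameters of interest are
\begin{align*}
V^2&=\sup_{f\in\mathcal L(K)}\Var f(X), & b^q&=\sum_{i=1}^n\|e_i\|^q,\\
\gamma^2&=\E\max_{a\in K}\sum_{i=1}^na_i^2Y_i^2\log(eY_i), &
\sigma^2&=\E\max_{a\in K}\sum_{i=1}^na_i^2Y_i^2 .
\end{align*}

The last two come from what we call the gradient method. Fresen \cite[Section 2.1]{Fr} writes $X_i$ as an increasing function of a standard normal variable. The derivative of that function is of order $Y_i\sqrt{\log(eY_i)}$, and replacing $\nabla f(X)$ by the least favourable $a\in K$ leads to $\gamma$. Starting from two-sided exponential variables, the derivative is $Y_i/q$ and one is led to $\sigma$, as in the weighted Poincar\'e inequalities of \cite{BL}. The Poincar\'e inequalities of the two reference measures give $V\leq C_q\gamma$ and $V\leq\sigma$.

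Theorems \ref{example} and \ref{lower} determine how much can be lost in this way:
\begin{equation}\label{loss}
\sup_K\frac{\gamma}{V}\asymp_q\log(en),\qquad\qquad
\sup_K\frac{\sigma}{V}\asymp_q\sqrt{\log(en)},
\end{equation}
where the suprema are over all unconditional $K\subset\R^n$.

\subsection{An example}

\begin{theorem}\label{example}
For every $q>2$ and $n\in\mathbb N$ there is an unconditional $K\subset\R^n$ with
\[
\gamma\geq c_q\log(en),\qquad\sigma\geq c_q\sqrt{\log(en)},\qquad b\leq C_qn^{-c_q},
\]
such that for all $f\in\mathcal L(K)$ and all $t>0$,
\begin{equation}\label{exdev}
\PP\left\{|f(X)-\M f(X)|>C_q\left(t+be^{t^2/(2q)}\right)\right\}\leq Ce^{-t^2/2}.
\end{equation}
In particular $V\leq C_q$.
\end{theorem}

\textbf{Comments for Theorem \ref{example}}

\cmt{1} The two inequalities of \cite[Theorem 2]{Fr} correspond to two choices of $K$. For the box $\prod[-a_i,a_i]$ one has $\gamma\asymp_q|a|_2$ and $b=|a|_q$. For the unit ball of $\ell_p^n$ with $p>2q/(q-2)$ one has $\gamma\asymp_{p,q}n^{1/2-1/p}$ and $b=n^{1/q}$. In both cases the deviation obtained there is of order
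\[
t\gamma+tbe^{t^2/(2q)} .
\]
For these two sets a linear function has standard deviation of order $\gamma$, so the scale $\gamma$ is correct. Theorem \ref{example} shows that this does not persist for general unconditional $K$, and that changing to the exponential reference measure removes only part of the loss.

\cmt{2} Individual functions whose variance is far below the Poincar\'e bound are familiar from the theory of superconcentration \cite{Ch}. Here the supremum of the variance over a whole Lipschitz class is far below the bound for that class. Since $b$ is polynomially small, (\ref{exdev}) remains sub-Gaussian down to probability $n^{-c_q}$.

\cmt{3} The hypothesis of \cite[Theorem 2]{Fr} is that the quantile function of each coordinate has local Lipschitz constant at most $\min\{s,1-s\}^{-1-1/q}$ at $s$. The measure $\mu$ satisfies it, and every measure satisfying it is a $q2^{1/q}$-Lipschitz image of $\mu$. As $K$ is unconditional, (\ref{exdev}) holds for all the random vectors considered in that theorem.

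\subsection{A matching lower bound}

The lower bound uses a weak type version of $\sigma$. For $\theta>0$ and $y\in[0,\infty)^n$ set
\[
G_\theta(y)=\max_{a\in K}\#\{i:|a_i|y_i\geq\theta\},\qquad
\rho^2=\sup_{\theta>0}\theta^2\,\E G_\theta(Y).
\]

\begin{theorem}\label{lower}
Let $q>2$ and let $K\subset\R^n$ be unconditional. For every $t\geq0$ there exists $f\in\mathcal L(K)$ such that
\begin{equation}\label{lowdev}
\PP\left\{|f(X)-\M f(X)|\geq c_q\left((1+t)\rho+be^{t^2/(2q)}\right)\right\}\geq c_qe^{-t^2/2}.
\end{equation}
Moreover,
\begin{equation}\label{compare}
\sigma\leq C_q\sqrt{\log(en)}\,\rho,\qquad\qquad\gamma\leq C_q\log(en)\,\rho .
\end{equation}
\end{theorem}

\textbf{Comments for Theorem \ref{lower}}

\cmt{1} Taking $t=0$ gives $V\geq c_q\rho$, with no dependence on $n$. With (\ref{compare}) and Theorem \ref{example} this proves (\ref{loss}). The set in Theorem \ref{example} has $\rho\asymp_q1$, so for that set (\ref{exdev}) and (\ref{lowdev}) match for all $t\geq1$. The other end of the range $c_q\rho\leq V\leq\sigma$ also occurs: the box with $a_i=i^{-1/2}$ has $\rho\leq C_q$ and $V\asymp_q\sigma\asymp_q\sqrt{\log(en)}$.

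\cmt{2} For the Euclidean ball, Barthe, Cattiaux and Roberto \cite[Section 5]{BCR} proved a deviation inequality on the scale $n^{1/q}$ and used product sets to show that this scale is necessary. The term involving $b$ in (\ref{lowdev}) is their argument with weights. Feng \cite{Fe} recently proved that the largest variance in the Euclidean case is of order $n^{2/q}$ (for one-sided Pareto variables), attained by the maximum, and gave upper bounds for $\ell_p^n$ metrics.

Linear functions and maxima of coordinates do not account for $\rho$. If $K$ is the convex hull of the signed $N\times N$ permutation matrices, they give the scales $N^{1/2}$ and $b=N^{2/q}$. However $\rho\geq cN^{1/2+1/q}$, as one sees by taking $\theta=N^{1/q}$ and counting isolated edges in a random bipartite graph of density $1/N$.

\cmt{3} The proof uses unconditionality in an essential way. We make no claim about the suprema in (\ref{loss}) over all symmetric $K$.

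\subsection{A bound with no logarithmic loss}

At the level of variance, the loss can be avoided by averaging over all coordinates but one before squaring. Define
\begin{align*}
V_1^2&=\sup_{f\in\mathcal L(K)}\sum_{i=1}^n\Var\E[f(X)\,|\,X_i],\\
\tau&=\sup\Big\{\E\big\|(Y_iu_i(X_i))_{i=1}^n\big\|:\ u_i:\R\to\R,\ \sum_{i=1}^n\E u_i(X_i)^2\leq1\Big\}.
\end{align*}

\begin{theorem}\label{first}
Let $q>2$ and let $K\subset\R^n$ be compact, convex and symmetric, not necessarily unconditional. Then
\[
V_1\leq V\leq C_qV_1\qquad\text{and}\qquad V_1\leq\tau\leq\sigma .
\]
\end{theorem}

\textbf{Comments for Theorem \ref{first}}

\cmt{1} For a Gaussian vector the largest variance in $\mathcal L(K)$ is attained by a linear function. The equivalence $V\asymp_qV_1$ is a substitute for this fact. It compares two suprema and is not an inequality for each individual $f$.

\cmt{2} The explicit bound $V\leq C_q\tau$ is never worse than the gradient method, apart from the constant. For the set in Theorem \ref{example}, estimate (\ref{key}) below and the Cauchy--Schwarz inequality give $\tau\leq C_q$, so there it recovers the entire loss. We do not claim that $\tau\leq C_qV$ in general.

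\bigskip

\underline{Notation and conventions}

We write $\M$ for any median, $|\cdot|_p$ for the $\ell_p^n$ norm, and $\log_+=\max\{\log,0\}$. The letters $C,c$ stand for positive constants that may change from line to line and depend only on their subscripts. The symbol $\asymp_q$ means equality up to factors $c_q$ and $C_q$. Auxiliary notation is local to each proof.

\section{Proofs}

\subsection{Outline of the arguments}

In Theorem \ref{example} the coordinates form about $\log n$ levels. By adapting $a\in K$ to $X$ one can make every level contribute a constant to $\sigma^2$. The set $K$ is built from a random code in such a way that adapting $a$ on one level scrambles its support on all much higher levels. If the levels are revealed from the top down, then on average only boundedly many of them can be both adapted and predictable. We measure predictability by the overlap of two conditionally independent copies, an idea taken from the relation between chaos and superconcentration \cite{Ch}. Marton's transportation argument \cite{Ma} then gives (\ref{exdev}).

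For Theorem \ref{lower} we work at a nearly optimal $\theta$. Scale invariance of the Pareto law forces $\E G_\theta$ to decay polynomially under random thinning. We deduce that a fixed proportion of $G_\theta$ can be found inside a small \emph{deterministic} set of possible coordinate values, and we tilt the measure on that set. The closest structural result we know of is the theorem of Park and Pham \cite{PP} on selector processes, which produces a cover by many witness sets. Our proof does not use it, but borrows three known devices: revealing a few random elements \cite{Mo}, comparing with a planted distribution \cite{MNSZ}, and sampling by means of a Poisson process \cite{LE}.

For Theorem \ref{first}, self-decomposability of $\mu$ shows that a nearly extremal function has a fixed share of its variance in bounded degrees. A random restriction, as in the analysis of Boolean functions \cite{OD}, moves part of that share to degree one.

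\subsection{Small lemmas}

\begin{lemma}\label{max}
Let $K$ be unconditional and $f(x)=\max_i\|e_i\|(1+|x_i|)$. Then $f\in\mathcal L(K)$ and, for $t\geq0$,
\[
\PP\{f(X)-\M f(X)\geq be^{t^2/(2q)}\}\geq c_qe^{-t^2/2}.
\]
Furthermore $b^2\leq2\rho^2$.
\end{lemma}

\begin{proof}
Unconditionality gives $\|e_i\||x_i|\leq\|x\|$, so $f\in\mathcal L(K)$. For $u\geq b$,
\[
\tfrac12(b/u)^q\leq1-e^{-(b/u)^q}\leq\PP\{f(X)\geq u\}\leq(b/u)^q .
\]
Hence $\M f(X)\leq2b$, and we take $u=3be^{t^2/(2q)}$. Taking $u=b$ shows that $\E G_b(Y)\geq1/2$.
\end{proof}

\begin{lemma}\label{complemma}
For unconditional $K$ we have $\rho\leq\sigma$, and (\ref{compare}) holds.
\end{lemma}

\begin{proof}
The first claim follows from $\theta^2G_\theta(Y)\leq\max_K\sum a_i^2Y_i^2$. Next,
\begin{equation}\label{Gbound}
\E G_\theta(Y)\leq\min\{n,\ \rho^2\theta^{-2},\ (b/\theta)^q\}.
\end{equation}
Splitting the integral at $b/\sqrt n$ and $b$,
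\[
\sigma^2\leq\int_0^\infty2\theta\,\E G_\theta(Y)\,d\theta\leq b^2+\rho^2\log n+\frac{2b^2}{q-2}.
\]
For $u\geq1$ we have $\log(eY_i)\leq\log(eu)+\log_+(Y_i/u)$ and $\E Y_i^2\log_+(Y_i/u)=C_qu^{2-q}$. Take $u=n^{1/q}$ and use $\sum\|e_i\|^2\leq n^{1-2/q}b^2$ to get $\gamma^2\leq\sigma^2\log(en)+C_qb^2$. Now apply $b^2\leq2\rho^2$.
\end{proof}

\subsection{Tools from \cite{Ta}, \cite{BLM} and \cite{Bo}}

Let $\lambda$ have density $e^{-|s|}/2$ on $\R$. The map $s\mapsto\operatorname{sgn}(s)(e^{|s|/q}-1)$ sends $\lambda$ to $\mu$. Since $\lambda$ has Poincar\'e constant $4<q^2$, every Lipschitz $g:\R\to\R$ satisfies
\begin{equation}\label{poin}
\Var g(X_1)\leq\E Y_1^2g'(X_1)^2 .
\end{equation}

\begin{proposition}[Talagrand \cite{Ta}]\label{tal}
Let $\nu$ be a probability measure on $\R^n$ with relative entropy $H<\infty$ with respect to $\lambda^n$. There is a Borel map $\Psi$ sending $\lambda^n$ to $\nu$ such that $\Psi_i(s)$ depends only on $s_1,\dots,s_i$ and
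\[
\int\sum_{i=1}^n\min\{1,|\Psi_i(s)-s_i|\}^2\,d\lambda^n(s)\leq CH .
\]
\end{proposition}

Here $\Psi$ is the Knothe--Rosenblatt map. The cost in \cite[Theorem 1.2]{Ta} is convex and dominates $c\min\{1,|x|\}^2$, so in dimension one the inequality holds for the monotone map. One applies it to each conditional distribution and adds the results using the chain rule for entropy.

\begin{proposition}[Boucheron, Lugosi and Massart \cite{BLM}]\label{blm}
Let $g\geq0$ be a function of $n$ independent variables. Suppose there are functions $g_i$, not depending on the $i$th variable, with $0\leq g-g_i\leq1$ and $\sum_i(g-g_i)\leq g$. Then $\Var g\leq\E g$ and $\log\E e^g\leq(e-1)\E g$.
\end{proposition}

In particular a binomial variable $N$ satisfies
\begin{equation}\label{bin}
\PP\{N\geq2\E N+u\}\leq e^{-u},\qquad u\geq0 .
\end{equation}

\begin{proposition}[Bondesson {\cite[Chapters 3 and 5]{Bo}}]\label{bon}
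Let $U=\eta_1^{p_1}\eta_2^{p_2}$, where $\eta_1,\eta_2$ are independent gamma variables and $|p_1|,|p_2|\geq1$. Then $U$ is self-decomposable: for each $0<s<1$ there is $U'\geq0$, independent of $U$, such that $sU+U'$ has the same distribution as $U$.
\end{proposition}

We also use the Efron--Stein inequality, and the inequality of von Bahr and Esseen \cite{BE}: $\E|\sum\eta_i|^p\leq2\sum\E|\eta_i|^p$ for independent centred $\eta_i$ and $1\leq p\leq2$.

\subsection{Proof of Theorem \ref{example}}

\begin{lemma}\label{transport}
Suppose that $\|x\|=\max_{a\in\mathcal A}\sum_va_v|x_v|$, where $\mathcal A\subset[0,\infty)^n$ is finite. Partition the coordinates into blocks $I_1,\dots,I_L$, and let $\mathcal G_j$ be the $\sigma$-algebra generated by the $X_v$ with $v\in I_j\cup\dots\cup I_L$. Assume that every measurable $a=a(X)\in\mathcal A$ satisfies
\[
\sum_{j=1}^L\sum_{v\in I_j}\E\big(Y_v\,\E[a_v\,|\,\mathcal G_j]\big)^2\leq\Theta^2 .
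\]
Then for all $f\in\mathcal L(K)$ and $t>0$,
\[
\PP\left\{|f(X)-\M f(X)|>C_q\left(t\Theta+be^{t^2/(2q)}\right)\right\}\leq Ce^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
We may assume $t\geq3$. Write $X_v=\operatorname{sgn}(\zeta_v)(e^{|\zeta_v|/q}-1)$, where $\zeta$ has law $\lambda^n$. Put $\kappa=be^{t^2/(4q)}$, let $\hat X_v$ be the point nearest to $X_v$ with $\|e_v\||\hat X_v|\leq\kappa$, and set $F(\zeta)=f(\hat X)$.

The probability that two or more coordinates are altered is at most $(b/\kappa)^{2q}=e^{-t^2/2}$. The probability that $\max_v\|e_v\||X_v|>be^{t^2/(2q)}$ is also at most $e^{-t^2/2}$. Thus
\begin{equation}\label{clip}
\PP\{|f(X)-F(\zeta)|>be^{t^2/(2q)}\}\leq2e^{-t^2/2}.
\end{equation}

Let $\lambda^n(E)\geq e^{-t^2/2}$ and $\nu=\lambda^n(\cdot\,|\,E)$, so that $H\leq t^2/2$. Apply Proposition \ref{tal} with the blocks in the order $I_L,\dots,I_1$. Put $\zeta'=\Psi(\zeta)$ and $\delta_v=\min\{1,|\zeta_v-\zeta'_v|\}$. Then $\delta_v$ is $\mathcal G_j$-measurable for $v\in I_j$, and $\E\sum\delta_v^2\leq Ct^2$.

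Define $\hat X'$ from $\zeta'$ as above, and choose $a\in\mathcal A$ attaining $\|\hat X-\hat X'\|$. If $\delta_v<1$ then $|\hat X_v-\hat X_v'|\leq q^{-1}e^{1/q}Y_v\delta_v\leq Y_v\delta_v$. In any case $a_v|\hat X_v-\hat X'_v|\leq2\kappa$. Therefore
\[
\Big|\int F\,d\nu-\E F(\zeta)\Big|\leq\E\sum_va_vY_v\delta_v+2\kappa\,\E\sum_v\delta_v^2\leq Ct\Theta+Ct^2\kappa=:D,
\]
where we conditioned the terms in $I_j$ on $\mathcal G_j$ and used Cauchy--Schwarz. It follows that each of the two sets $\{\pm(F-\E F(\zeta))>D\}$ has measure less than $e^{-t^2/2}$.

By (\ref{clip}), $f(X)$ is within $D+be^{t^2/(2q)}$ of $\E F(\zeta)$ except with probability at most $4e^{-t^2/2}<1/2$. So $\M f(X)$ is within the same distance. Finally $t^2\kappa\leq4qbe^{t^2/(2q)}$.
\end{proof}

\noindent\textit{Step 1: the code.} Put $r=(2+q)/2$. Fix an integer $m=m(q)\geq4$ so large that $\beta=(2m)^{1/q}$ satisfies $\beta^r\leq m/2$. Let $L$ be the largest integer with $(2m)^{2L}\leq n$. If $L=0$, take $K=[-e_1,e_1]$ and apply Lemma \ref{transport} with one block. Otherwise $L\asymp_q\log(en)$.

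Set $k_j=m^{L+j}$. Take disjoint sets $\Sigma_1,\dots,\Sigma_L$ with $|\Sigma_j|=k_j$, and call the elements of $\Sigma_j$ the \emph{slots} of level $j$. The coordinates of level $j$ are indexed by
\[
I_j=\Sigma_j\times\{0,1\}^L .
\]
There are at most $(2m)^{2L}$ coordinates in all. The seminorm will not depend on the other coordinates of $\R^n$, so we ignore them.

A \emph{selection} $\omega$ assigns a word $\omega(s)\in\{0,1\}^L$ to each slot $s$. Write $\omega|i$ for the result of cutting every word down to its first $i$ letters. For a slot of level $j$, the letters in positions $i\geq j$ are \emph{free}, and those in positions $i<j$ are \emph{forced}. For each slot and each of its forced positions $i$, we fix a rule that computes this letter from the free letters, of all slots, in positions at most $i$.

Let $\Omega$ be the set of selections obeying the rules, and $\Omega_i=\{\omega|i:\omega\in\Omega\}$. The number of free letters in positions at most $i$ is $\sum_{i'\leq i}\sum_{j\leq i'}k_j\leq2k_i$, so
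\begin{equation}\label{count}
|\Omega_i|\leq e^{2k_i}.
\end{equation}
We claim that the rules can be chosen so that, for $\omega,\omega'\in\Omega$ and $1\leq i\leq j\leq L$,
\begin{equation}\label{sep}
\omega|i\neq\omega'|i\quad\Longrightarrow\quad\#\{s\in\Sigma_j:\omega(s)=\omega'(s)\}\leq8\cdot2^{-(j-i)/2}k_j .
\end{equation}

Only $i<j$ needs proof. Let all values of all rules be independent fair bits, and put $h=\lfloor(i+j)/2\rfloor<j$. Take two assignments of the free letters in positions at most $h$ that differ in some position at most $i$. The number of slots in $\Sigma_j$ whose letters then agree in all of the positions $i,\dots,h$ is binomial with mean $2^{-(h-i+1)}k_j$. There are at most $e^{4k_h}$ pairs of assignments. By (\ref{bin}), except with probability $e^{-2j}$, all these numbers are at most
\[
2^{-(h-i)}k_j+4k_h+2j\leq(\sqrt2+4+2)\,2^{-(j-i)/2}k_j .
\]
Since $\sum_jje^{-2j}<1$, suitable rules exist. We fix them from now on.

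\medskip
\noindent\textit{Step 2: the set $K$ and its parameters.} For $\omega\in\Omega$, let $a^\omega$ have the entry $k_j^{-1/2}2^{-(L-j)/q}$ at $(s,\omega(s))$ for each $j$ and $s\in\Sigma_j$, and zeros elsewhere. Let $K$ be the convex hull of the vectors $a^\omega$ and all their sign changes. For $v\in I_j$ put $Z_v=2^{-(L-j)/q}Y_v$, so that
\[
\PP\{Z_v>u\}\leq2^{-(L-j)}u^{-q},\qquad
\sum_v(a_v^\omega Y_v)^2=\sum_{j=1}^L\frac1{k_j}\sum_{s\in\Sigma_j}Z_{s,\omega(s)}^2 .
\]
From $2m=\beta^q\leq(m/2)^{q/2}$ we get $2m^{1-q/2}\leq1/2$. Hence
\[
b^q\leq\sum_{j=1}^L2^jk_j^{1-q/2}\leq m^{-L(q/2-1)},
\]
which is the required bound on $b$.

To bound $\sigma$ and $\gamma$, choose $\omega$ one level at a time, for $j=1,\dots,L$. The forced letters of level $j$ are determined by the earlier choices, which are independent of $(X_v)_{v\in I_j}$. Choose the free letters of each $s\in\Sigma_j$ to maximize $Z_{s,\omega(s)}$. There are $2^{L-j+1}$ candidates, so $Z_{s,\omega(s)}\geq1$ with probability at least $1-e^{-2}>1/2$. Consequently
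\[
\sigma^2\geq\frac L2,\qquad\gamma^2\geq\frac12\sum_{j=1}^L\Big(1+\frac{(L-j)\log2}{q}\Big)\geq c_qL^2 .
\]
By Lemma \ref{transport}, it remains to show that for every measurable $\omega^*=\omega^*(X)\in\Omega$,
\begin{equation}\label{key}
\sum_{j=1}^L\sum_{v\in I_j}\E\big(Y_v\,\E[a_v^{\omega^*}|\,\mathcal G_j]\big)^2\leq C_q .
\end{equation}

\noindent\textit{Step 3: two estimates on a single level.} For $z\in\Omega_i$ and $s\in\Sigma_j$, let $M_s(z)$ be the maximum of $Z_{s,w}$ over the words $w$ that begin with $z(s)$. For fixed $z$ these variables are independent, and
\begin{equation}\label{Mtail}
\PP\{M_s(z)>u\}\leq2^{j-i}u^{-q}.
\end{equation}
The first estimate is that, with $B=1+8\beta^r$, there are random variables $\Delta_j\geq0$ such that
\begin{equation}\label{unif}
\max_{\omega\in\Omega}\frac1{k_j}\sum_{s\in\Sigma_j}Z_{s,\omega(s)}^r\leq B+\Delta_j,\qquad\E\Delta_j\leq C_q2^{-j}.
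\end{equation}
For $0\leq l<j$ let $N_l=\max_{z\in\Omega_{j-l}}\#\{s\in\Sigma_j:M_s(z)>\beta^l\}$. By (\ref{Mtail}) each count is binomial with mean at most $k_j2^l(2m)^{-l}=k_{j-l}$. So (\ref{bin}) and (\ref{count}) give $\E(N_l-4k_{j-l})_+\leq1$. For every $\omega\in\Omega$,
\[
\sum_{s\in\Sigma_j}Z_{s,\omega(s)}^r\leq k_j+\sum_{l=0}^{j-1}\beta^{r(l+1)}N_l+\sum_{v\in I_j}Z_v^r\mathbf 1_{\{Z_v>\beta^j\}} .
\]
With $4k_{j-l}$ in place of $N_l$, the middle term is at most $8\beta^rk_j$. The excess has expectation at most $\sum_{l<j}(m/2)^{l+1}\leq2^{1-j}k_j$. The last term has expectation at most $C_qk_j2^j\beta^{(r-q)j}\leq C_q2^{-j}k_j$. This proves (\ref{unif}).

For the second estimate let $1\leq l\leq L-j$, and call $z\in\Omega_{j+l}$ \emph{$j$-bad} if
\[
\frac1{k_j}\sum_{s\in\Sigma_j}M_s(z)^2>(1+\E Y_1^2)\,2^{-2l/q}.
\]
This event depends only on $(X_v)_{v\in I_j}$. By (\ref{Mtail}), $2^{l/q}M_s(z)$ is stochastically dominated by $Y_1$. Applying the von Bahr--Esseen inequality with $p=\min\{2,r/2\}>1$ to independent copies of $Y_1^2-\E Y_1^2$, we obtain for each fixed $z$
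\begin{equation}\label{bad}
\PP\{z\text{ is $j$-bad}\}\leq C_qk_j^{-c_q}.
\end{equation}

\noindent\textit{Step 4: overlaps.} For $1\leq j\leq L+1$ let $\xi_j$ be the conditional law of $\omega^*$ given $\mathcal G_j$, where $\mathcal G_{L+1}$ is trivial. For $z\in\Omega_i$ write $\xi_j(z)=\PP\{\omega^*|i=z\mid\mathcal G_j\}$. Under $\PP_j$, first sample $X$ and then sample $\omega,\omega'$ independently from $\xi_j$. The $j$th term of (\ref{key}) equals $\E_jO_j$, where
\[
O_j=\frac1{k_j}\sum_{s\in\Sigma_j:\ \omega(s)=\omega'(s)}Z_{s,\omega(s)}^2 .
\]
Let $d$ be the largest $i\in\{0,\dots,L\}$ with $\omega|i=\omega'|i$, and set $R(j,i)=\PP_j\{d\geq i\}$ for $i\in\mathbb Z$. For $0\leq i\leq L$ we have $R(j,i)=\E\sum_{z\in\Omega_i}\xi_j(z)^2$. Since $\xi_{j+1}(z)=\E[\xi_j(z)\,|\,\mathcal G_{j+1}]$,
\begin{equation}\label{mart}
R(j,i)-R(j+1,i)=\E\sum_{z\in\Omega_i}(\xi_j(z)-\xi_{j+1}(z))^2 .
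\end{equation}
So $R$ is non-increasing in both variables. For $h\in\mathbb Z$, the sum over $j$ of $R(j,j+h)-R(j+1,j+1+h)$ telescopes and is at most $1$. By monotonicity,
\begin{equation}\label{tele}
\sum_{j=1}^L\PP_j\{d=j+h\}\leq1,\qquad\sum_{j=1}^L\big[R(j,j+h)-R(j+1,j+h)\big]\leq1 .
\end{equation}

If $\omega$ and $\omega'$ agree on a proportion $x$ of $\Sigma_j$, then H\"older's inequality and (\ref{unif}) give
\[
O_j\leq x^{1-2/r}(B+\Delta_j)^{2/r}\leq Bx^{1-2/r}+\Delta_j .
\]
Put $\varepsilon=\min\{1/2-1/r,\,2/q\}$ and $B'=12B+1+\E Y_1^2$, and consider the events
\[
\mathcal E_{j,l}=\{O_j-\Delta_j>B'2^{-\varepsilon l}\}.
\]
The event $\mathcal E_{j,0}$ is empty. Let $l\geq1$. If $d\leq j-l$, then $x\leq12\cdot2^{-l/2}$ by (\ref{sep}), and $\mathcal E_{j,l}$ does not occur. Nor does it occur if $d\geq j+l$ and $\omega|(j+l)$ is not $j$-bad. Therefore
\[
\PP_j(\mathcal E_{j,l})\leq\PP_j\{|d-j|<l\}+\E\sum_{z\in\Omega_{j+l}}\xi_j(z)^2\mathbf 1_{\{z\text{ is $j$-bad}\}},
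\]
where the last term is absent if $j+l>L$. In that term use $\xi_j^2\leq2(\xi_j-\xi_{j+1})^2+2\xi_{j+1}^2$. Since $\xi_{j+1}$ is independent of $(X_v)_{v\in I_j}$, (\ref{bad}) and (\ref{mart}) bound the term by
\[
2\big[R(j,j+l)-R(j+1,j+l)\big]+C_qk_j^{-c_q}.
\]
Now (\ref{tele}) gives $\sum_j\PP_j(\mathcal E_{j,l})\leq2l+C_q$, and so
\[
\sum_{j=1}^L\E_jO_j\leq\sum_{j=1}^L\E\Delta_j+\sum_{l\geq1}B'2^{-\varepsilon(l-1)}(2l+C_q)\leq C_q .
\]
This proves (\ref{key}), and hence (\ref{exdev}). Since $q>2$ and $b\leq C_q$, integrating (\ref{exdev}) gives $V\leq C_q$.

\subsection{Proof of Theorem \ref{lower}}

A \emph{cell} is a pair $(i,l)$ of integers with $1\leq i\leq n$ and $l\geq0$. Define a measure $p$ on cells and a random set $S$ of cells by
\[
p(i,l)=\PP\{2^l\leq Y_i<2^{l+1}\},\qquad S=\{(i,\lfloor\log_2Y_i\rfloor):1\leq i\leq n\}.
\]
Let $\Pi_\varepsilon$ be the set of points of a Poisson process with intensity $\varepsilon p$. Let $\mathcal F$ be a non-empty family of sets of cells, closed under taking subsets, such that the cells of each member have distinct first coordinates. For a set $U$ of cells put
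\[
g(U)=\max\{|F|:F\in\mathcal F,\ F\subset U\}.
\]
For a fixed set $\Gamma$, Proposition \ref{blm} applies to $g(S\cap\Gamma)$, with $g_i$ obtained by deleting the $i$th cell of $S$.

\begin{lemma}\label{container}
For each $0<\alpha\leq1$ there exists $A\geq8$, depending only on $\alpha$, with the following property. Suppose that $k\geq A$, that $\E g(S)\geq k$, and that $\E g(\Pi_\varepsilon)\leq8k\varepsilon^\alpha$ for all $0<\varepsilon\leq1$. Then there is a deterministic set $\Gamma$ of cells with
\[
p(\Gamma)\leq Ak,\qquad\E g(S\cap\Gamma)\geq k/16 .
\]
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/4)$ so small that $D=\alpha^{-1}\log(32e/\delta)$ satisfies $2\delta(D+3/2)\leq1/4$. Set $A=e^{2D}$, $N=\lceil k/2\rceil$ and $m=\lceil\delta N\rceil$. Then $m\leq2\delta N\leq N/2$.

By Proposition \ref{blm} and Chebyshev's inequality, $\PP\{g(S)\geq N\}\geq1/2$. Condition on this event, choose a member of $\mathcal F$ of size $N$ inside $S$ by some fixed rule, and list its cells in uniformly random order as $v_1,\dots,v_N$. Call the resulting probability measure $Q$. Let $\pi_j$ be the conditional law of $v_j$ given $v_1,\dots,v_{j-1}$ (but not given $S$), and put
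\[
R_j=\frac{p(v_j)}{N\pi_j(v_j)} .
\]
We first show that
\begin{equation}\label{sim}
\sum_{j=1}^mQ\{R_j\geq u\}\leq2\,\E g(\Pi_{1/u}),\qquad u\geq1 .
\end{equation}

Generate a copy of $(v_1,\dots,v_m)$ as follows. At step $j$ let $\Lambda=\{v:\pi_j(v)\leq p(v)/(Nu)\}$. Take a fresh Poisson process of intensity $p/(Nu)$ and thin it to intensity $\pi_j\mathbf 1_\Lambda$. The result is non-empty with probability $1-e^{-\pi_j(\Lambda)}$, which lies between $\pi_j(\Lambda)/2$ and $\pi_j(\Lambda)$. In that case call the step successful, and let $v_j$ be a uniformly chosen point, counted with multiplicity. This produces the sub-probability measure $(1-e^{-\pi_j(\Lambda)})\pi_j(\cdot\,|\,\Lambda)\leq\pi_j$. If the step fails, draw $v_j$ from the normalized remainder of $\pi_j$.

The sequence so obtained has the correct law, so its cells are distinct and form a member of $\mathcal F$. The cells from successful steps lie in the union of the $m$ fresh processes, which is a Poisson process of intensity at most $p/u$. Their expected number is at least half the left side of (\ref{sim}). This proves (\ref{sim}).

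The hypothesis now gives $m^{-1}\sum_{j\leq m}Q\{R_j\geq u\}\leq32\delta^{-1}u^{-\alpha}$, and hence
\begin{equation}\label{logs}
\frac1m\sum_{j=1}^m\E_Q\log_+R_j\leq\int_0^\infty\min\{1,32\delta^{-1}e^{-\alpha s}\}\,ds=D .
\end{equation}
Fix $j\leq m$ with $\E_Q\log_+R_j\leq D$. Write $T=(v_1,\dots,v_{j-1})$ and
\[
\Gamma_T=\{v:p(v)\leq AN\pi_j(v)\}.
\]
Then $p(\Gamma_T)\leq AN\leq Ak$, and $Q\{v_j\in\Gamma_T\}\geq1/2$ by Markov's inequality. Given $T$, each of $v_j,\dots,v_N$ has law $\pi_j$, so
\begin{equation}\label{planted}
\E_Qg(S\cap\Gamma_T)\geq(N-m)/2 .
\end{equation}

It remains to remove the dependence between $S$ and $\Gamma_T$. Fix a possible value of $T$. Its $Q$-probability is $\prod_{i<j}\pi_i(v_i)$, and its conditional probability given $S$ is at most $(2/N)^{j-1}\mathbf 1_{\{T\subset S\}}$. Also $\PP\{T\subset S\}=\prod_{i<j}p(v_i)$, and the law of $S$ under $Q$ is at most twice its law under $\PP$. By Bayes' formula, the law of $S$ under $Q(\cdot\,|\,T)$ has density at most $2^j\prod_{i<j}R_i$ with respect to its law under $\PP(\cdot\,|\,T\subset S)$.

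No cell of $\Gamma_T$ shares its first coordinate with a cell of $T$, because $\pi_j$ vanishes on such cells. So conditioning $\PP$ on $T\subset S$ does not change the law of $S\cap\Gamma_T$. For deterministic $\Gamma$ write $\psi(\Gamma)=\E g(S\cap\Gamma)$. By Jensen's inequality and Proposition \ref{blm},
\[
\E_Q[g(S\cap\Gamma_T)\,|\,T]\leq\log\E_Q[e^{g(S\cap\Gamma_T)}\,|\,T]\leq j\log2+\sum_{i<j}\log R_i+2\psi(\Gamma_T).
\]
Averaging over $T$ and using (\ref{logs}) and (\ref{planted}),
\[
2\,\E_Q\psi(\Gamma_T)\geq N/2-m(D+3/2)\geq N/4 .
\]
Some value of $T$ therefore has $\psi(\Gamma_T)\geq k/16$.
\end{proof}

By Lemma \ref{complemma}, only (\ref{lowdev}) remains to be proved. We may treat its two terms separately and then use the better of the two functions. Lemma \ref{max} deals with the term involving $b$.

Choose $\theta$ so that $k=\E G_\theta(Y)$ satisfies $\rho^2\leq2\theta^2k$. By (\ref{Gbound}), $\theta\leq bk^{-1/q}$, and so $\rho\leq\sqrt2\,bk^{1/2-1/q}$. If $k\leq C_q(1+t)^2$, then $(1+t)\rho\leq C'_qbe^{t^2/(2q)}$ and Lemma \ref{max} suffices. We may therefore assume that $k/(1+t)^2$ exceeds any prescribed constant depending on $q$.

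\medskip
\noindent\textit{Step 1: applying Lemma \ref{container}.} Let $\mathcal F$ consist of the sets $F$ of cells with distinct first coordinates such that
\[
\theta\sum_{(i,l)\in F}2^{-l-1}e_i\in K .
\]
Decreasing the absolute values of the coordinates of a point of $K$ leaves it in $K$. Hence $\mathcal F$ is closed under taking subsets, and $g(S)\geq G_\theta(Y)$.

Put $Y_i'=\max\{2^l:(i,l)\in\Pi_\varepsilon\}$, with $\max\emptyset=0$. Then $g(\Pi_\varepsilon)\leq G_{\theta/2}(Y')$. The $Y_i'$ are independent and $\PP\{Y_i'\geq y\}\leq\varepsilon y^{-q}$ for $y>0$, so $\varepsilon^{-1/q}Y_i'$ is stochastically dominated by $Y_i$. By the definition of $\rho$,
\[
\E g(\Pi_\varepsilon)\leq\E G_{\varepsilon^{-1/q}\theta/2}(Y)\leq4\varepsilon^{2/q}\rho^2\theta^{-2}\leq8k\varepsilon^{2/q}.
\]
Let $A$ and $\Gamma$ be given by Lemma \ref{container} with $\alpha=2/q$.

\medskip
\noindent\textit{Step 2: the functions.} Let $\varphi(y)=(1/4-|y-7/4|)_+$. For $J\subset\{1,\dots,n\}$ define
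\[
f_J(x)=\max_{F\in\mathcal F,\ F\subset\Gamma}\ \sum_{(i,l)\in F,\ i\in J}\varphi\big(2^{-l}(1+|x_i|)\big).
\]
Since $\varphi$ is $1$-Lipschitz, the definition of $\mathcal F$ gives $\theta f_J/2\in\mathcal L(K)$.

Let $B_i$ be the set of $x\in\R$ with $\varphi(2^{-l}(1+|x|))>0$ for some $(i,l)\in\Gamma$, and put $\beta_i=\mu(B_i)$. The density of $Y_i$ is decreasing and $\varphi$ is supported on the upper half of $[1,2]$. Hence $\beta_i\leq1/2$ and $\sum\beta_i\leq p(\Gamma)/2\leq Ak/2$.

Let $\Phi(s)=\E f_J(X)$, where $J$ is independent of $X$ and contains each index independently with probability $s$. Given $S$, the law of $2^{-l}Y_i$ for $(i,l)\in S$ depends only on $q$. Thus
\[
\Phi(1)\geq c_q\E g(S\cap\Gamma)\geq c'_qk,\qquad\Phi(s)\leq sAk .
\]
Let $0<h\leq1/2$. Along the sequence $1,1-h,(1-h)^2,\dots$ the function $\Phi$ falls below $\Phi(1)/2$ within $C_q/h$ steps. So for some $s$,
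\begin{equation}\label{drop}
\Phi(s)-\Phi((1-h)s)\geq\eta hk,
\end{equation}
where $\eta>0$ depends only on $q$.

\medskip
\noindent\textit{Step 3: tilting.} Obtain the probability measure $\nu_i$ from $\mu$ by multiplying the density by $1-h$ on $B_i$ and by a suitable constant off $B_i$. Let $\nu=\bigotimes\nu_i$. Having $x_i\notin B_i$ has the same effect on $f_J(x)$ as removing $i$ from $J$, so the average of $\int f_J\,d\nu$ over $J$ is $\Phi((1-h)s)$. By (\ref{drop}), some deterministic $J$ satisfies
\[
\int f_J\,d\mu^n-\int f_J\,d\nu\geq\eta hk .
\]
Since $0\leq f_J-f_{J\setminus\{i\}}\leq\mathbf 1_{\{x_i\in B_i\}}$, the Efron--Stein inequality bounds the variance of $f_J$ by $Ak/2$ under both measures. By Chebyshev's inequality, the set
\[
E=\{f_J\leq\M f_J(X)-\eta hk+2\sqrt{Ak}\}
\]
has $\nu(E)\geq1/2$. Moreover
\[
\int\Big(\frac{d\nu}{d\mu^n}\Big)^2d\mu^n=\prod_{i=1}^n\Big(1+\frac{h^2\beta_i}{1-\beta_i}\Big)\leq e^{h^2Ak},
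\]
so $\mu^n(E)\geq\frac14e^{-h^2Ak}$ by Cauchy--Schwarz.

Take $h=\max\{t,1,6A/\eta\}/\sqrt{2Ak}$, which is at most $1/2$ by our assumption on $k$. Then $\eta hk\geq4\sqrt{Ak}$, and we obtain
\[
\PP\{f_J(X)\leq\M f_J(X)-c_q(1+t)\sqrt k\}\geq c_qe^{-t^2/2}.
\]
As $\theta\sqrt k\geq\rho/\sqrt2$, the function $\theta f_J/2$ completes the proof.

\subsection{Proof of Theorem \ref{first}}

Let $\eta_1,\eta_2$ be gamma variables with shapes $1$ and $q$, and let $Z$ be standard normal, all independent. Then $Z\sqrt{2\eta_1}$ has law $\lambda$. Since $\E e^{-x\eta_2}=(1+x)^{-q}$, the variable $Z\sqrt{2U}$ with $U=\eta_1\eta_2^{-2}$ has law $\mu$. Apply Proposition \ref{bon} with $s=1/4$ and split the conditional variance of $Z\sqrt{2U}$ accordingly, as in \cite{Ha}. This allows us to write
\[
X=W+X'/2,
\]
where $X'$ has law $\mu^n$, and $W$ is independent of $X'$ and has i.i.d.\ coordinates whose law depends only on $q$.

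Choose $w_0$ with $\PP\{|W_1|\leq w_0\}\geq1/2$, and put $\kappa=(2+2w_0)^{-1-q}$. For $|w|\leq w_0$, the density of $w+X_1'/2$ is everywhere at least $2\kappa$ times that of $\mu$. Hence every $g\in L_2(\mu)$ satisfies $\E\Var(g(X_1)\,|\,W_1)\geq\kappa\Var g(X_1)$, that is,
\begin{equation}\label{contract}
\Var\E[g(X_1)\,|\,W_1]\leq(1-\kappa)\Var g(X_1).
\end{equation}

Note that $V^2\leq\E\|X\|^2<\infty$. Choose $f\in\mathcal L(K)$ with $\Var f(X)\geq3V^2/4$, and let $f=\sum_If_I$ be its Hoeffding decomposition, indexed by $I\subset\{1,\dots,n\}$. For each $w$ the function $x\mapsto2f(w+x/2)$ lies in $\mathcal L(K)$, so $\Var(f(X)\,|\,W)\leq V^2/4$. The variables $\E[f_I(X)\,|\,W]$ are orthogonal, and tensorizing (\ref{contract}) gives
\[
\frac{V^2}2\leq\Var\E[f(X)\,|\,W]\leq\sum_{I\neq\emptyset}(1-\kappa)^{|I|}\,\E f_I(X)^2 .
\]

Let $J$ contain each index independently with probability $\kappa$. Freeze the arguments of $f$ outside $J$ at independent samples from $\mu$, which gives a random $g\in\mathcal L(K)$. For $i\in J$, the component $g_{\{i\}}$ is the sum of the $f_I$ with $I\cap J=\{i\}$, evaluated at the frozen values. Averaging over $J$ and over the frozen values,
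\[
V_1^2\geq\sum_{I\neq\emptyset}|I|\,\kappa(1-\kappa)^{|I|-1}\,\E f_I(X)^2\geq\frac{\kappa V^2}2 .
\]
The reverse bound $V_1\leq V$ follows from orthogonality.

Finally let $f\in\mathcal L(K)$ be arbitrary, so that $\nabla f\in K$ almost everywhere. Put $g_i(X_i)=\E[f(X)\,|\,X_i]$ and $s^2=\sum_i\E Y_i^2g_i'(X_i)^2$. By (\ref{poin}), $\sum_i\Var g_i(X_i)\leq s^2$. If $s>0$, take $u_i(X_i)=Y_ig_i'(X_i)/s$. Since $g_i'(X_i)=\E[\partial_if(X)\,|\,X_i]$,
\[
s=\E\sum_{i=1}^n\partial_if(X)\,Y_iu_i(X_i)\leq\tau .
\]
Thus $V_1\leq\tau$. The bound $\tau\leq\sigma$ is the Cauchy--Schwarz inequality.

\end{document}
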